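# The sparse-group Beurling-Lasso with diverse weights passes the single-channel resolution limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

From $L$ low-pass Fourier measurements of one channel, total variation minimization needs a spike separation of about $2/L$ or more in the worst case. We show that vector-valued weights lower this limit. Suppose that $L\geq 4000$ and that the normalized weights of neighbouring spikes are nearly orthogonal once a common vector is removed. This holds with high probability for independent sub-Gaussian weights in $O(\log L)$ channels. Then the sparse-group Beurling-Lasso recovers every configuration on the circle with separation $5/(4L)$, exactly and stably. The result covers non-negative weights with any positive group parameter, and signed weights with the pure group penalty. We also prove that the Nyquist spacing $1/L$ is out of reach: for large $L$, some configurations with separation at least $59/(58L)$ defeat the method as the number of random channels tends to infinity.

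## 1 Introduction

In many measurement problems, $v$ channels observe the same $k$ sources with different weights:

$$X=\sum_{s=1}^k\varphi(\theta_s)C_s^\top\in\mathbb R^{L\times v},\qquad C_s\in\mathbb R^v\setminus\{0\}.$$

We study the standard model of super-resolution. The positions lie on the circle $\mathcal T=\mathbb R/\mathbb Z$, the number of measurements is $L=2f_c+1$, and

$$\varphi(\theta)=L^{-1/2}\big(1,\ (\sqrt2\cos 2\pi l\theta,\ \sqrt2\sin 2\pi l\theta)_{l=1}^{f_c}\big).$$

Thus $X=\Phi\mathbf m^*$, where $\mathbf m^*=\sum_sC_s^\top\delta_{\theta_s}$ and $\Phi\mathbf m=\int\varphi\,d\mathbf m$. We write $|\theta|$ for the distance from $\theta$ to $0$ in $\mathcal T$, and $\Delta=\min_{s\ne j}|\theta_s-\theta_j|$ for the separation.

For one complex channel and large $f_c$, total variation minimization succeeds when $\Delta\geq1.26/f_c\approx2.52/L$ [4]. It can fail at separations asymptotic to $1/f_c\approx 2/L$ [5]. Poon and Golbabaee [1] introduced the sparse-group Beurling-Lasso for vector-valued weights. They proved stability under a certificate condition, and left open which separations make certificates exist.

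The purpose of coupling the channels is to resolve what a single channel cannot. Experiments show such a gain [4, 8], and it is natural to ask whether many channels bring the limit down to $1/L$. For independent random weights, under the assumptions of Corollary 1, we prove that the many-channel limit $\gamma^*/L$ satisfies

$$\frac{59}{58}\leq\gamma^*\leq\frac54 .$$

The convex program therefore passes the single-channel limit by a wide margin, but stops short of Nyquist.

### 1.1 Examples

**Non-negative mixtures.** In multicompartment imaging [2], the channels are voxels and $C_s\geq0$ is the map of compartment $s$. In our Fourier model, a voxel containing more than $L/2$ compartments does not determine them (Remark 1). With diverse maps, Theorem 1 recovers up to $4L/5$ separated compartments, even if all of them are present in every voxel.

**Multiple snapshots.** In array processing, the channels are snapshots and the weights are complex. Separating real and imaginary parts gives our model with signed weights. The pure group penalty is then the multichannel atomic norm of [6, 7].

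## 2 The resolution limit with many channels

Let $|\mathbf m|_p$ be the variation of $\mathbf m$ with respect to the $\ell_p$ norm of $\mathbb R^v$. The sparse-group norm of [1] is

$$\|\mathbf m\|_\beta=(1-\beta)|\mathbf m|_1(\mathcal T)+\beta\sqrt v\,|\mathbf m|_2(\mathcal T).$$

We consider

$$\min_{\mathbf m\in\mathcal M}\ \tfrac12\|\Phi\mathbf m-X\|_F^2+\alpha\|\mathbf m\|_\beta, \tag{$\mathcal P_\alpha(X)$}$$

$$\min_{\mathbf m\in\mathcal M}\ \|\mathbf m\|_\beta\quad\text{subject to}\quad\Phi\mathbf m=X, \tag{$\mathcal P_0(X)$}$$

in two settings:

- **(N)** $\mathcal M$ consists of the non-negative $\mathbb R^v$-valued measures, and $\beta\in(0,1]$. This is the problem of [1].
- **(S)** $\mathcal M$ consists of all $\mathbb R^v$-valued measures, and $\beta=1$.

We always assume $\mathbf m^*\in\mathcal M$, and we put $u_s=C_s/\|C_s\|$.

*Remark 1.* In setting (N), the zero frequency determines $|\mathbf m|_1(\mathcal T)$. In both settings, $(\mathcal P_0(X))$ therefore minimizes $|\mathbf m|_2(\mathcal T)$ over the feasible set.

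Suppose that $k>f_c$ and that all weights are strictly positive. A nonzero non-negative trigonometric polynomial of degree $f_c$ cannot vanish at $k$ points. Hence each column of $\Phi\mathbf m^*$ is interior to the convex cone generated by $\varphi(\mathcal T)$. Each column then has many non-negative representations, so the uncoupled problem $\beta=0$ cannot identify $\mathbf m^*$.

### 2.1 Main results

Parallel weights reduce the problem to one channel, so some assumption on the weights is needed.

**Definition 1.** *Let $\delta>0$ and $\tau\in(0,1]$. The weights are $(\delta,\tau)$-diverse if there is $\bar u\in\mathbb R^v$ with $\|\bar u\|^2=1-\tau$ such that the vectors $w_s=u_s-\bar u$ satisfy*

*(i) $|\langle w_s,\bar u\rangle|\leq\delta\tau$ for all $s$;*

*(ii) $|\langle w_s,w_j\rangle|\leq\delta\tau$ whenever $0<|\theta_s-\theta_j|\leq 1/(\delta L)$.*

For $\tau=1$, this says that neighbouring spikes have nearly orthogonal weights. The vector $\bar u$ allows for the common mean of non-negative weights. Define

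$$J_s=\{\theta:|\theta-\theta_s|\leq 1/(2L)\},\qquad D(\theta)=\min\big(1,\ L^2\min_s|\theta-\theta_s|^2\big).$$

**Theorem 1.** *There are absolute constants $\delta_0,K>0$ with the following property. In setting (N) or (S), let $L\geq4000$ and $\Delta\geq5/(4L)$, and let the weights be $(\delta_0,\tau)$-diverse.*

*(i) $\mathbf m^*$ is the unique solution of $(\mathcal P_0(\Phi\mathbf m^*))$.*

*(ii) Let $\varepsilon>0$, $X=\Phi\mathbf m^*+W$ with $\|W\|_F\leq\varepsilon$, and $\alpha=\varepsilon/\sqrt{Lv}$. Then every solution $\mathbf m$ of $(\mathcal P_\alpha(X))$ satisfies*

$$\sum_s\|\mathbf m(J_s)-C_s\|+\int D\,d|\mathbf m|_2\leq\frac{K\sqrt L\,\varepsilon}{\beta\,\tau^{3/2}}. \tag{1}$$

**Theorem 2.** *For every sufficiently large odd $L$, there is a set $\{\theta_s\}$ with $\Delta\geq59/(58L)$ such that the following holds. For each $\tau\in(0,1]$ there is $\delta=\delta(L,\tau)>0$ such that, for every $v$, the measure $\mathbf m^*$ does not solve $(\mathcal P_0(\Phi\mathbf m^*))$ whenever*

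$$|\langle u_s,u_j\rangle-(1-\tau)|\leq\delta\quad\text{for all }s\ne j. \tag{2}$$

*This holds in setting (S), and in setting (N) if all entries of the weights are strictly positive.*

In particular, exactly orthogonal weights can fail in setting (S).

Now let $\xi$ be a non-constant sub-Gaussian random variable with $\mathbb E\xi^2=1$, and assume $\xi\geq0$ in setting (N). Let $C_s=c_s(\xi_{s,1},\dots,\xi_{s,v})$, where the $c_s>0$ are arbitrary and the $\xi_{s,i}$ are independent copies of $\xi$. Define $\gamma^*$ as the infimum of those $\gamma$ for which, for all large $L$ and every configuration with $\Delta\geq\gamma/L$, the probability of exact recovery tends to one as $v\to\infty$.

**Corollary 1.** *If $L\geq4000$ and $\Delta\geq5/(4L)$, the conclusions of Theorem 1 hold with $\tau=\operatorname{Var}\xi$ and probability at least $1-6k^2e^{-cv}$, where $c>0$ depends only on the law of $\xi$. Moreover, $59/58\leq\gamma^*\leq5/4$ in setting (S), and in setting (N) if $\xi>0$ almost surely.*

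We do not determine the exact value of $\gamma^*$, and we have not optimized $\delta_0$ or $K$. Our certificate is not claimed to have minimal norm. Accordingly, (1) controls the weights and their localization, but does not assert that a noisy solution has exactly $k$ atoms.

### 2.2 Links to previous works

Support stability under a nondegenerate precertificate is proved in [10] for scalar weights and in [1] for vector weights. Certificates under a separation condition were first built in [3] and sharpened in [4]. The multichannel guarantees of [6, 7] keep a single-channel separation condition; in [7], randomness of the weights reduces the number of samples instead. To our knowledge, no earlier guarantee for these programs covers all configurations at a separation below $2/L$.

Subspace methods such as MUSIC need no separation for noiseless data with $k<L$ and linearly independent weights, which requires $v\geq k$; see [9]. Theorem 2 is thus a limitation of the convex program, and not of every method.

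Our proof combines several known ideas.

- The function in Lemma 1 modifies Beurling's majorant; see Vaaler [11]. Moitra [12] used such functions to bound the conditioning of Vandermonde matrices.
- Splitting a Gram matrix and changing the phases of the pieces is the mechanism behind the semidefinite description of quantum query algorithms [13]. It is also related to lossless filter banks [14].
- The inequality $\sum_sq_s^2\leq1$ for interpolation polynomials goes back to Fejér [15], who studied it for special nodes.
- The passage from a certificate to an error bound follows the usual pattern, as in [16].

The main new steps are Proposition 1, which gives Fejér's inequality for arbitrary separated nodes, and the identity in Lemma 3.

## 3 Proof of Theorem 1

### 3.1 Notations

Norms without subscripts are Euclidean, and complex inner products are linear in the first argument. We write $a\lesssim b$ if $a\leq Kb$ for an absolute constant $K$, and $c$ denotes positive absolute constants.

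Except for explicit cubics, polynomials are trigonometric. If $G$ is a vector-valued polynomial of degree at most $L$, Bernstein's inequality gives $\|G^{(i)}\|_\infty\lesssim L^i\|G\|_\infty$ for $i=1,2$. If $G$ is $\mathbb R^v$-valued of degree at most $f_c$, then

$$G=\Phi^*Q\quad\text{with}\quad\|Q\|_F=\sqrt L\,\|G\|_{L^2(\mathcal T)}. \tag{3}$$

**Outline of this section.** Sections 3.2 and 3.3 construct a certificate for orthogonal weights. Section 3.4 adapts it to diverse weights, and Section 3.5 deduces the theorem.

### 3.2 A one-sided approximation of the step function

**Lemma 1.** *There is a real entire function $B$ of exponential type at most $2\pi$ such that $B(x)-\mathbf 1_{x>0}=O(x^{-2})$ as $|x|\to\infty$, $\int_{\mathbb R}(B-\mathbf 1_{x>0})\,dx=8/75$, and*

*(i) $B\geq0$ on $\mathbb R$;*

*(ii) $B\geq1$ on $[0.41,\infty)$;*

*(iii) $B(x)+B(y)\geq1$ whenever $x+y\geq0$.*

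*Proof.* Set $B(x)=A(x+0.09)$, where

$$A(z)=\frac{\cos^2\pi z}{\pi^2}\left[\sum_{n\geq0}\frac1{(z-n-\frac12)^2}+\frac1{60(z+\frac12)^2}+\frac{z+\frac3{10}}{z^2-\frac14}\right]. \tag{4}$$

As for Beurling's function [11], $A$ is entire of type at most $2\pi$. We use repeatedly that $\sum_{n\in\mathbb Z}(z-n-\frac12)^{-2}=\pi^2/\cos^2\pi z$.

*Proof of (ii).* For $z>\frac12$,

$$A(z)-1=\frac{\cos^2\pi z}{\pi^2}\left[\frac1{60(z+\frac12)^2}+\frac{z+\frac3{10}}{z^2-\frac14}-\sum_{n\geq0}\frac1{(z+n+\frac12)^2}\right].$$

The sum is at most $1/z$ and the middle term exceeds $1/z$. The bracket is therefore positive. It is also $O(z^{-2})$.

*Proof of (i).* For $y=\frac12-z>0$, the bracket in (4) equals

$$\Big(\sum_{n\geq0}\frac1{(y+n)^2}-\frac1y\Big)+\frac1{60(y-1)^2}-\frac1{5y(y-1)},$$

which is $O(y^{-2})$ at infinity. For $y<1$, all three contributions are positive. For $y>1$, the Euler–Maclaurin formula bounds the first one below by

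$$\frac1{2y^2}+\frac1{6y^3}-\frac1{30y^5}\geq\frac1{2y^2}+\frac2{15y^3}.$$

Put $w=1-1/y$. The bracket multiplied by $(y-1)^2$ is then at least

$$\frac1{60}-\frac w5+\frac{19w^2}{30}-\frac{2w^3}{15}.$$

The minimum of this cubic on $[0,1]$ is $1/3240$, attained at $w=1/6$.

*The integral.* Write $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$. Then

$$A(z)+A(-z)-1=\frac{\operatorname{sinc}^2(z+\frac12)+\operatorname{sinc}^2(z-\frac12)}{60}-\frac35\operatorname{sinc}(z+\tfrac12)\operatorname{sinc}(z-\tfrac12).$$

Integer translates of sinc are orthonormal, so $\int(A-\mathbf 1_{z>0})=1/60$. The shift adds $0.09$, which gives $8/75$.

*Proof of (iii).* Let $z\geq z'$ and $z+z'\geq0.18$. We must show $A(z)+A(z')\geq1$. By (i) and (ii) we may assume $z<\frac12$. Then $z=0.09+t$ with $0\leq t<0.41$, and we have $z'\geq0.09-t$ and $|z'|\leq z$.

On $(-\frac12,\frac12)$, formula (4) rearranges to $A-\frac12=\chi^2\,(P+g)$, where

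$$\chi(z)=\frac{\cos\pi z}{\pi(\frac14-z^2)},\qquad P(z)=z^3+\frac{19}{60}z^2+\frac{11}{15}z-\frac{17}{240},$$

$$g(z)=z\big(\tfrac14-z^2\big)^2\sum_{n\geq1}\frac{2n+1}{((n+\frac12)^2-z^2)^2}.$$

The last sum lies between its value at $0$, which is $14\zeta(3)-16>0.82$, and its value at $\frac12$, which is $1$. Hence

$$g(z')\geq\min(z',0)/16,\qquad 0\leq g(z)\leq1/32,\qquad g\geq0.0043\ \text{ on }[0.09,0.35].$$

For the last bound it suffices to check the endpoints, because $z(\frac14-z^2)^2$ is log-concave on $(0,\frac12)$. The cubic $P$ is increasing, with $P(0.09)>-0.00154$, $P(0.35)>0$ and $P(\frac12)=\frac12$. Therefore $p:=P(z)+g(z)$ lies in $[0,0.54]$.

We have $\chi(z)=\frac4\pi\prod_{n\geq1}\big(1-z^2/(n+\frac12)^2\big)$. The derivative of $\log\chi$ with respect to $z^2$ is thus at least $-\sum_{n\geq1}\frac1{n(n+1)}=-1$. It follows that $\chi(z)^2/\chi(z')^2\geq1-2z^2+2z'^2$, and so

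$$\frac{A(z)+A(z')-1}{\chi(z')^2}\geq\Psi(z'):=(1-2z^2+2z'^2)\,p+P(z')+\frac{\min(z',0)}{16}.$$

The function $\Psi$ is increasing, since $\Psi'(z')\geq3z'^2-2.8|z'|+\frac{11}{15}>0$. It remains to treat $z'=0.09-t$, where $1-2z^2+2z'^2=1-0.72t$. Expanding and using $t\leq0.41$,

$$\begin{aligned}(1-0.72t)P(0.09+t)+P(0.09-t)&\geq-0.0031+0.586t^2-0.4224t^3-0.72t^4\\&\geq-0.0031+0.29t^2.\end{aligned}$$

Consequently,

$$\Psi(0.09-t)\geq-0.0031+\Big[0.29t^2-\frac{(t-0.09)_+}{16}\Big]+(1-0.72t)\,g(z).$$

The last two terms are non-negative, the bracket by a discriminant check. If $t\leq0.26$, the last term is at least $0.81\cdot0.0043>0.0031$. If $t\geq0.26$, the bracket is at least $0.09/16>0.0031$. In both cases $\Psi(0.09-t)>0$. ∎

### 3.3 Interpolation with a bounded sum of squares

**Proposition 1.** *Let $N\geq1$ be real and let $\Delta\geq1/N$. There are real polynomials $q_1,\dots,q_k$ of degree less than $\frac{187}{300}N+1$ such that*

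$$q_s(\theta_j)=\delta_{sj}\qquad\text{and}\qquad\sum_sq_s(\theta)^2\leq1\quad\text{for all }\theta\in\mathcal T.$$

The idea is to start from a polynomial curve on the unit sphere. We then make its values at the spikes orthonormal, using only operations that cannot increase its norm.

*Proof.* Let $e_l=(e^{2\pi il\theta_s})_{s}\in\mathbb C^k$. Suppose that $h$ is entire of type at most $2\pi$ and is $O(x^{-2})$ on $\mathbb R$. Its Fourier transform is continuous and vanishes outside $(-1,1)$. Since $\Delta\geq1/N$, Poisson summation gives

$$\sum_{l\in\mathbb Z}h(l/N)\,e_le_l^*=N\Big(\int h\Big)\mathrm{Id}. \tag{5}$$

**Splitting the identity.** Define $U(x)=0$ for $x\leq-0.41$, and $U(x)=\min(1,\inf_{y\geq x}B(y))$ otherwise. By Lemma 1, $U$ is nondecreasing, equals $1$ on $[0.41,\infty)$, and satisfies

$$1-B(-x)\leq U(x)\leq B(x)\qquad(x\in\mathbb R).$$

The following matrices are therefore positive semidefinite:

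$$P_1=\sum_l\big(U(l/N)-1+B(-l/N)\big)e_le_l^*,\qquad P_2=\sum_l\big(B(l/N)-U(l/N)\big)e_le_l^*.$$

By (5), $P_1+P_2=\kappa\,\mathrm{Id}$ with $\kappa=16N/75$.

**Shifting one piece.** Let $m=\lceil\kappa\rceil$ and $Z=\operatorname{diag}(e^{2\pi im\theta_s})$, so that $Ze_l=e_{l+m}$. Put

$$p_l=U(l/N)-U((l-m)/N)\geq0.$$

Then $\sum_lp_l=m$, and $p_l=0$ unless $-0.41N<l<0.41N+m$.

In $P_1+ZP_2Z^*$, the coefficient of $e_le_l^*$ is $p_l+h(l/N)$, where

$$h(x)=B(-x)+B(x-m/N)-1,\qquad N\int h=\kappa-m.$$

Applying (5) again,

$$\frac1m\sum_lp_le_le_l^*=G_1+G_2,\qquad G_1=\frac{P_1+(m-\kappa)\mathrm{Id}}m,\quad G_2=\frac{ZP_2Z^*}m. \tag{6}$$

Both $G_1$ and $G_2$ are positive semidefinite, and

$$G_1+Z^*G_2Z=\mathrm{Id}. \tag{7}$$

**Building the curve.** The curve $E_0(\theta)=(\sqrt{p_l/m}\,e^{2\pi il\theta})_l$ has norm one everywhere. By (6), the vectors $E_0(\theta_s)$ have Gram matrix $G_1+G_2$.

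Choose vectors $(g_s^1)_s$ and $(g_s^2)_s$ with Gram matrices $G_1$ and $G_2$. The assignment $E_0(\theta_s)\mapsto(g_s^1,g_s^2)$ preserves inner products, so it defines a linear isometry on the span of the $E_0(\theta_s)$. Extend it by zero on the orthogonal complement to a contraction $(V_1,V_2)$, and set

$$E(\theta)=\big(V_1E_0(\theta),\ e^{-2\pi im\theta}\,V_2E_0(\theta)\big).$$

Then $\|E(\theta)\|\leq1$ everywhere, and the vectors $E(\theta_s)$ are orthonormal by (7). Every frequency of $E$ has modulus less than $0.41N+m<\frac{187}{300}N+1$.

The polynomials $q_s(\theta)=\operatorname{Re}\langle E(\theta),E(\theta_s)\rangle$ have the required values at the spikes. Bessel's inequality gives $\sum_sq_s^2\leq1$. ∎

### 3.4 A certificate for diverse weights

Assume the hypotheses of Theorem 1, and write $\delta=\delta_0\leq\frac14$ for a constant to be fixed below. Apply Proposition 1 with $N=4L/5$. We use the remaining bandwidth to localize the $q_s$. Let $r=\lfloor L/2000\rfloor\geq2$ and

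$$\psi(\theta)=\Big(\frac{\sin\pi r\theta}{r\sin\pi\theta}\Big)^2,$$

$$a_s(\theta)=q_s(\theta)\,\psi(\theta-\theta_s),\qquad b_s(\theta)=\frac{L}{2\pi r}\,a_s(\theta)\sin 2\pi r(\theta-\theta_s).$$

These polynomials have degree less than $\frac{187}{375}L+2r\leq\frac L2-\frac L{3000}\leq f_c$. Since $a_s$ attains its maximum at $\theta_s$,

$$a_s(\theta_j)=\delta_{sj},\qquad a_s'(\theta_s)=0,\qquad b_s(\theta_j)=0,\qquad b_s'(\theta_s)=L.$$

Because $r$ is comparable to $L$, the Fejér kernel $\psi$ satisfies

$$0\leq\psi(\theta)\leq1-c\min(1,L^2|\theta|^2),\qquad \psi(\theta)+|\psi'(\theta)|/L\lesssim(1+L|\theta|)^{-2}.$$

Together with Proposition 1 and Bernstein's inequality, this gives

$$\sum_sa_s^2\leq1-cD, \tag{8}$$

$$|a_s|+|b_s|+\frac{|a_s'|+|b_s'|}L\lesssim(1+L|\theta-\theta_s|)^{-2}. \tag{9}$$

By separation, the right side of (9) sums over $s$ to $O(1)$. Its sum over those $s$ with $|\theta-\theta_s|\geq1/(2\delta L)$ is $O(\delta)$.

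From $\|u_j\|=1$ we obtain $\|w_j\|^2=\tau-2\langle w_j,\bar u\rangle$ and $\langle w_j,u_j\rangle=\tau-\langle w_j,\bar u\rangle$. For $s\ne j$, Definition 1 gives $|\langle w_s,u_j\rangle|\leq2\delta\tau$ when $|\theta_s-\theta_j|\leq1/(\delta L)$. In all cases $|\langle w_s,u_j\rangle|\lesssim\tau$. Hence the matrix

$$\Lambda_{js}=\frac{b_s'(\theta_j)\langle w_s,u_j\rangle}{L\tau}$$

satisfies $\|\Lambda-\mathrm{Id}\|_{\infty\to\infty}\lesssim\delta$. For small $\delta$, it follows that

$$\|\Lambda^{-1}\|_{\infty\to\infty}\leq2. \tag{10}$$

**Proposition 2.** *If $\delta_0$ is small enough, there is an $\mathbb R^v$-valued polynomial $F$ of degree at most $f_c$ such that $F(\theta_s)=u_s$ for all $s$ and $\|F\|^2\leq1-c\tau D$.*

*Proof.* Take

$$F=\bar u+\sum_s\tilde a_sw_s,\qquad\tilde a_s=a_s+t_sb_s.$$

Then $F(\theta_j)=u_j$ for every $t\in\mathbb R^k$. The conditions $\langle F'(\theta_j),u_j\rangle=0$ read

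$$(\Lambda t)_j=-\frac1{L\tau}\sum_{s\ne j}a_s'(\theta_j)\langle w_s,u_j\rangle.$$

The right side is $O(\delta)$, so (10) provides a solution with $\|t\|_\infty\lesssim\delta$.

Write $\|F\|^2=1-\tau+\tau\sum_sa_s^2+e$, where

$$e=2\sum_s\tilde a_s\langle w_s,\bar u\rangle+\sum_s\big(\tilde a_s^2\|w_s\|^2-\tau a_s^2\big)+\sum_{s\ne j}\tilde a_s\tilde a_j\langle w_s,w_j\rangle.$$

By (9), the first two sums are $O(\delta\tau)$ uniformly in $\theta$. So is the part of the third sum with $|\theta_s-\theta_j|\leq1/(\delta L)$. In each remaining pair, one of the two spikes is at distance at least $1/(2\delta L)$ from $\theta$. These pairs therefore also contribute $O(\delta\tau)$.

Thus $e$ is a polynomial of degree at most $2f_c$ with $\|e\|_\infty\lesssim\delta\tau$. By construction, $e(\theta_j)=e'(\theta_j)=0$ for all $j$. Taylor's formula and Bernstein's inequality now give $|e|\lesssim\delta\tau D$. With (8), the claim follows for small $\delta$. ∎

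### 3.5 Exact recovery and stability

Write $d\mathbf m=\omega\,d|\mathbf m|_2$ with $\|\omega\|=1$, and define

$$\mathcal B(\mathbf m)=|\mathbf m|_2(\mathcal T)-\int\langle F,d\mathbf m\rangle=\frac12\int\big(\|F-\omega\|^2+1-\|F\|^2\big)\,d|\mathbf m|_2. \tag{11}$$

*Proof of Theorem 1 (i).* Let $\mathbf m$ be feasible with $\|\mathbf m\|_\beta\leq\|\mathbf m^*\|_\beta$. Since $F$ has degree at most $f_c$, we have $\int\langle F,d\mathbf m\rangle=|\mathbf m^*|_2(\mathcal T)$. Remark 1 then gives $\mathcal B(\mathbf m)\leq0$. By Proposition 2, $\mathbf m$ is supported on $\{\theta_s\}$. Integrating $a_s$ against $\mathbf m-\mathbf m^*$ shows that $\mathbf m(\{\theta_s\})=C_s$. ∎

*Proof of Theorem 1 (ii).* **Localization.** Let $\Phi^*Q=(1-\beta)\mathbf 1+\beta\sqrt vF$, where $\mathbf 1$ is the all-ones vector. By (3), $\|Q\|_F\leq\sqrt{Lv}$. In both settings,

$$\|\mathbf m\|_\beta-\langle Q,\Phi\mathbf m\rangle=\beta\sqrt v\,\mathcal B(\mathbf m),\qquad\mathcal B(\mathbf m^*)=0.$$

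Put $Y=\Phi(\mathbf m-\mathbf m^*)$. Comparing the objective at $\mathbf m$ and at $\mathbf m^*$, and completing the square,

$$\tfrac12\|Y-W+\alpha Q\|_F^2+\alpha\beta\sqrt v\,\mathcal B(\mathbf m)\leq\tfrac12\|W-\alpha Q\|_F^2\leq2\varepsilon^2.$$

Hence $\|Y\|_F\leq4\varepsilon$ and $\mathcal B(\mathbf m)\leq2\sqrt L\varepsilon/\beta$.

Let $\mathcal E=\sqrt L\varepsilon/(\beta\tau)$. On $J_s$, Bernstein's inequality gives $\|F-u_s\|^2\lesssim D$. By (11) and Proposition 2,

$$\int D\,d|\mathbf m|_2+\sum_s\int_{J_s}\|\omega-u_s\|^2\,d|\mathbf m|_2\lesssim\mathcal E. \tag{12}$$

**The weights.** Choose unit vectors $n_s$ with $\langle n_s,\mathbf m(J_s)-C_s\rangle=\|\mathbf m(J_s)-C_s\|$. By (9) and (10), there is $t$ with $\|t\|_\infty\lesssim1/\tau$ such that

$$G=\sum_sa_sn_s+\sum_st_sb_sw_s$$

satisfies $\langle G'(\theta_j),u_j\rangle=0$ for all $j$. Also $G(\theta_j)=n_j$ and $\|G\|_\infty\lesssim\tau^{-1/2}$.

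On $J_s$ we have $\langle G'(\theta_s),\omega\rangle=\langle G'(\theta_s),\omega-u_s\rangle$. Taylor's formula therefore gives

$$|\langle G-n_s,\omega\rangle|\lesssim\tau^{-1/2}\big(\sqrt D\,\|\omega-u_s\|+D\big)\lesssim\tau^{-1/2}\big(D+\|\omega-u_s\|^2\big).$$

Outside the disjoint arcs $J_s$ we have $D\geq\frac14$, so $\|G\|\lesssim\tau^{-1/2}D$ there. Using (12) and then (3),

$$\sum_s\|\mathbf m(J_s)-C_s\|\leq\Big|\int\langle G,d(\mathbf m-\mathbf m^*)\rangle\Big|+O(\tau^{-1/2}\mathcal E)\lesssim\tau^{-1/2}\big(\sqrt L\,\|Y\|_F+\mathcal E\big).$$

Together with (12), this proves (1). ∎

## 4 Proofs of Theorem 2 and Corollary 1

Let $M=\lceil L/7.38\rceil$ and $\eta=L/M-7$. For large $L$ we have $0.375\leq\eta\leq0.38$. Take the $k=7M$ positions

$$\theta_{s,t}=\frac1M\Big(\frac{4s}{29}+t\Big),\qquad0\leq s\leq6,\quad0\leq t<M.$$

This is a lattice in which every seventh gap is enlarged by a quarter. It satisfies $k>f_c$ and $L\Delta=\frac4{29}(7+\eta)\geq\frac{59}{58}$.

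### 4.1 Duality

**Lemma 2.** *In the settings of Theorem 2, suppose that $\mathbf m^*$ solves $(\mathcal P_0(\Phi\mathbf m^*))$. Then there is an $\mathbb R^v$-valued polynomial $F$ of degree at most $f_c$ such that*

$$F(\theta_{s,t})=u_{s,t},\qquad(\|F\|^2)'(\theta_{s,t})=0,\qquad(\|F\|^2)''(\theta_{s,t})\leq0\qquad\text{for all }s,t. \tag{13}$$

*Proof.* The function $X\mapsto\inf\{|\mathbf m|_2(\mathcal T):\mathbf m\in\mathcal M,\ \Phi\mathbf m=X\}$ is convex and positively homogeneous. It is finite near $\Phi\mathbf m^*$; in setting (N), this follows from Remark 1. Let $Q$ be a subgradient at that point, and put $F=\Phi^*Q$.

Then $\int\langle F,d\mathbf m\rangle\leq|\mathbf m|_2(\mathcal T)$ on $\mathcal M$, with equality at $\mathbf m^*$. Hence $\langle F(\theta),C\rangle\leq\|C\|$ for every admissible weight $C$, with equality at $(\theta_{s,t},C_{s,t})$. Each $C_{s,t}$ is interior to the set of admissible weights, so $F(\theta_{s,t})=u_{s,t}$.

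For $\theta$ near $\theta_{s,t}$, the weight $C=F(\theta)$ is admissible, which gives $\|F(\theta)\|\leq1$. Thus $\|F\|^2$ has a local maximum at each spike. ∎

### 4.2 An identity for periodic configurations

Put $x_s=4\pi s/29$ and

$$S(x)=\prod_{s=0}^6\sin(x-x_s),\qquad d_s=S'(x_s),\qquad f_s=\sum_{j\ne s}\cot(x_s-x_j).$$

Let $F$ have degree at most $f_c$ and satisfy the two equalities in (13). In the variable $x=\pi M\theta$, define

$$R(x)=\frac1M\sum_{t=0}^{M-1}\|F(\theta+t/M)\|^2.$$

Since $2f_c<8M$, the function $R-1$ is a polynomial of degree at most $7$ in $2x$. It has seven double zeros modulo $\pi$, so

$$R=1+\lambda S^2\quad\text{for some }\lambda\in\mathbb R. \tag{14}$$

If the inequality in (13) also holds, then $\lambda\leq0$.

**Lemma 3.** *If the directions of distinct spikes all have inner product $1-\tau$, then*

$$\lambda\geq\frac\tau\eta\sum_{s=0}^6\frac{f_s^2-\eta^2}{d_s^2}>0.$$

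*Proof.* Split $F=\sum_{r=0}^{M-1}F_r$ according to the residue of the frequency modulo $M$. Then

$$F_r(\theta)=\frac1M\sum_te^{-2\pi irt/M}F(\theta+t/M),\qquad R=\sum_r\|F_r\|^2.$$

Exactly $\eta M$ residue classes contain eight frequencies, and we call them *long*. The others contain seven. The class $r=0$ is symmetric about zero, so it contains seven.

Write $F_r(\theta)=e^{2\pi il_r\theta}H_r(x)$, where $l_r$ is the midpoint of the class, and put $h_{r,s}=H_r(x_s)$. Since $l_0=0$, the hypothesis gives

$$\langle h_{r,s},h_{r,j}\rangle=\frac\tau M\delta_{sj}+(1-\tau)\mathbf 1_{r=0}. \tag{15}$$

Lagrange interpolation gives, for classes of seven and of eight frequencies respectively,

$$H_r=S\sum_s\frac{\csc(x-x_s)}{d_s}h_{r,s},\qquad H_r=S\Big(\sum_s\frac{\cot(x-x_s)}{d_s}h_{r,s}+z_r\Big),$$

with some vectors $z_r\in\mathbb C^v$. Put $y_s=\sum_{r\text{ long}}\operatorname{Re}\langle h_{r,s},z_r\rangle$.

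We now sum the squared norms. We use (15), the identity $\cot^2=\csc^2-1$, and the fact that the first interpolation formula reproduces constants. The result is

$$R=1-\tau+S^2\Big[\tau\sum_s\frac{\csc^2(x-x_s)-\eta}{d_s^2}+2\sum_s\frac{y_s\cot(x-x_s)}{d_s}+\sum_{r\text{ long}}\|z_r\|^2\Big].$$

On the other hand,

$$\frac1{S^2}=\sum_s\frac{\csc^2(x-x_s)-2f_s\cot(x-x_s)}{d_s^2}.$$

Indeed, the difference of the two sides is entire, periodic and bounded, hence constant. Its limits at $\pm i\infty$ are opposite, so the constant is zero. Combining the two displays,

$$\frac{R-1}{S^2}=2\sum_s\Big(\frac{y_s}{d_s}+\frac{\tau f_s}{d_s^2}\Big)\cot(x-x_s)+\sum_{r\text{ long}}\|z_r\|^2-\tau\eta\sum_s\frac1{d_s^2}.$$

By (14), the left side is the constant $\lambda$. The poles must cancel, so $y_s=-\tau f_s/d_s$.

By (15), the seven vectors $(h_{r,s})_{r\text{ long}}$ are orthogonal, each with squared norm $\tau\eta$. Bessel's inequality gives

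$$\sum_{r\text{ long}}\|z_r\|^2\geq\frac1{\tau\eta}\sum_sy_s^2=\frac\tau\eta\sum_s\frac{f_s^2}{d_s^2}.$$

This proves the first inequality. For the second, direct evaluation to four decimals gives:

| $s$ | $0,6$ | $1,5$ | $2,4$ | $3$ |
|---|---|---|---|---|
| $\lvert f_s\rvert$ | 0.7845 | 0.2851 | 0.1137 | 0 |
| $d_0^2/d_s^2$ | 1 | 1.5076 | 1.7779 | 1.8649 |

Hence

$$\frac{\sum_sf_s^2/d_s^2}{\sum_s1/d_s^2}>\frac{1.52}{10.44}>0.145>0.38^2\geq\eta^2.$$

∎

### 4.3 End of the proofs

*Proof of Theorem 2.* Fix $L$ and $\tau$, and suppose that no $\delta$ works. By Lemma 2, there are polynomials $F^{(n)}$ satisfying (13) whose values at the spikes satisfy (2) with $\delta=1/n$.

For each of them, $\lambda\leq0$ in (14). Hence $R\leq1$, and so $\|F^{(n)}\|_{L^2}\leq1$. The values of $F^{(n)}$ span a space of dimension at most $L$, which we identify isometrically with a subspace of $\mathbb R^L$. A subsequence then converges, together with its derivatives.

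The limit satisfies (13), so it has $\lambda\leq0$. It also satisfies the hypothesis of Lemma 3, so it has $\lambda>0$. This is a contradiction. ∎

*Proof of Corollary 1.* Let $\mu=\mathbb E\xi$, $\tau=1-\mu^2$ and $\bar u=\mu\mathbf 1/\sqrt v$. Fix a tolerance. Apply Bernstein's inequality for sub-exponential variables to the averages over $i$ of $\xi_{s,i}$, $\xi_{s,i}^2$ and $\xi_{s,i}\xi_{j,i}$ for $s\ne j$. With probability at least $1-6k^2e^{-cv}$, all these averages are within the tolerance of $\mu$, $1$ and $\mu^2$ respectively. Here $c>0$ depends on the tolerance and on the law of $\xi$.

On this event, every $\langle u_s,\bar u\rangle$, and every $\langle u_s,u_j\rangle$ with $s\ne j$, is close to $1-\tau$. A tolerance depending only on $\tau$ gives $(\delta_0,\tau)$-diversity, so Theorem 1 applies. A tolerance depending also on $L$ gives (2), so recovery of the configuration of Theorem 2 fails with probability tending to one as $v\to\infty$. ∎

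## 5 Conclusion

For low-pass measurements on the circle with $L\geq4000$, diverse weights allow the sparse-group Beurling-Lasso to recover spikes at separation $5/(4L)$, well below the single-channel limit. For independent sub-Gaussian weights, logarithmically many channels suffice. A lattice with periodic defects shows that, under the assumptions of Corollary 1, the many-channel limit is strictly above the Nyquist spacing. The exact value of $\gamma^*$, and the behaviour of the minimal norm certificate in this range of separations, remain open.

## References

[1] C. Poon and M. Golbabaee. The sparse-group Beurling-Lasso. Preprint, 2020.

[2] M. Golbabaee and C. Poon. An off-the-grid approach to multi-compartment magnetic resonance fingerprinting. arXiv:2011.11193, 2020.

[3] E. J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Communications on Pure and Applied Mathematics*, 67(6):906–956, 2014.

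[4] C. Fernandez-Granda. Super-resolution of point sources via convex programming. *Information and Inference*, 5(3), 2016.

[5] M. Ferreira Da Costa and W. Dai. A tight converse to the spectral resolution limit via convex programming. arXiv:1801.04761, 2018.

[6] Z. Yang and L. Xie. Exact joint sparse frequency recovery via optimization methods. *IEEE Transactions on Signal Processing*, 64(19), 2016.

[7] Z. Yang, J. Tang, Y. C. Eldar and L. Xie. On the sample complexity of multichannel frequency estimation via convex optimization. arXiv:1712.05674, 2017.

[8] Y. Chi and M. Ferreira Da Costa. Harnessing sparsity over the continuum: atomic norm minimization for super resolution. arXiv:1904.04283, 2019.

[9] W. Li, Z. Zhu, W. Gao and W. Liao. Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation. arXiv:2105.14304, 2021.

[10] V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Foundations of Computational Mathematics*, 15(5):1315–1355, 2015.

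[11] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society*, 12(2):183–216, 1985.

[12] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In *ACM Symposium on Theory of Computing*, 2015.

[13] H. Barnum, M. Saks and M. Szegedy. Quantum query complexity and semi-definite programming. In *IEEE Conference on Computational Complexity*, 2003.

[14] P. P. Vaidyanathan. *Multirate Systems and Filter Banks*. Prentice Hall, 1993.

[15] L. Fejér. Bestimmung derjenigen Abszissen eines Intervalles, für welche die Quadratsumme der Grundfunktionen der Lagrangeschen Interpolation im Intervalle ein möglichst kleines Maximum besitzt. *Annali della Scuola Normale Superiore di Pisa* (2), 1:263–276, 1932.

[16] J.-M. Azaïs, Y. de Castro and F. Gamboa. Spike detection from inaccurate samplings. *Applied and Computational Harmonic Analysis*, 38(2):177–195, 2015.
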